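# CONDITIONS FOR UNIFORM CONVERGENCE OF A FEASIBLE DIRECTIONS ALGORITHM FOR CONTROL-AFFINE TIME-LAG SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polak–Mayne feasible directions algorithm is studied for control-affine time-lag systems with a convex quadratic control cost and nonlinear terminal inequality constraints. Every weak* accumulation point is shown to be stationary. If the control cost is positive definite, convergence to a normal accumulation point also holds almost everywhere. It is uniform if, in addition, all accumulation points are normal, the directions are built from pointwise minimizers, and the steps tend to zero.

A rate is obtained for polyhedral control sets and exact bang-bang directions, under Lipschitz, coercivity and nondegeneracy conditions. It applies to convergent sequences that do not identify the active control constraints in finitely many steps. The uniform error is $O(k^{-1}\log k)$ if the active terminal constraints pass the descent test, and has exact order $1/k$ if none is active. A strictly convex example shows that, without further conditions, there may be no accumulation point in the norm of $L_\infty$.

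## 1. Introduction

The algorithm studied here is due to Polak and Mayne [7], and was carried over to time-lag systems in [10]. The convergence theorem of those papers is conditional:

*Any accumulation point of the iterates in the norm of $L_\infty$ is stationary.*

Teo, Wong and Wu [11] observed that nothing ensures the existence of such a point. For linear systems with control cost $u^TM(t)u$, $M\ge0$, they changed the topology and proved the following [11, Theorem 6.2]:

*An infinite sequence of iterates has weak\* accumulation points, and all of them are stationary.*

For nonlinear systems the usual remedy is also a weaker topology, that of relaxed controls [8], [13], [15]. Norm convergence of conditional gradient methods is known under uniform convexity [16], which for control problems gives convergence in $L_2$. Local convergence in $L_\infty$ is known for gradient projection under second order conditions [12]. The present method is harder to treat in $L_\infty$, because its iterates are averages of bang-bang controls and acquire new jumps as the iteration proceeds.

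Our aim is to return to the topology of [7] and [10]. We allow nonlinear control-affine systems, and prove the following results, stated here for positive definite $M$.

(a) For the algorithm as specified in [11], the weak* theorem remains true. A subsequence converging weak* to a normal control also converges almost everywhere, without further extraction (Theorem 5.1).

(b) Suppose that all accumulation points are normal, the directions are pointwise in the sense of Definition 4.2, and the steps tend to zero. Then the iterates are relatively compact in the norm of $L_\infty$ (Theorem 5.2). No convexity in the state, second order condition or isolation of stationary controls is required. The conditions on the directions and steps can always be enforced.

(c) Suppose that the control set is a polytope, the directions are exact and bang-bang, and the sequence converges weak*. Under the regularity, nondegeneracy and line search conditions (R1)–(R5), the $L_\infty$ error is $O(k^{-1}\log k)$. If no terminal constraint is active, the error has exact order $1/k$ in every $L_p$, $1\le p\le\infty$ (Theorem 6.1).

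Without terminal constraints the algorithm is the conditional gradient method. To our knowledge, (b) and (c) are new even in that case. The classical bound for convex problems is $O(1/k)$ for the cost [4], and this exponent is sharp [2]. Strong convexity then gives only $O(k^{-1/2})$ for the control, in $L_2$.

Better bounds over finite-dimensional polytopes, with prescribed steps, are found in [5] and [14]. Their constants depend on the instance, whereas we need a bound that is uniform in $t$ up to the junctions of free and saturated arcs. The linear rates of [6] apply to the present cost when its quadratic term is kept in the subproblem, which gives a different algorithm.

## 2. The problem statement

Let $0=h_0<h_1<\dots<h_s<T$. The system is

$$\dot x(t)=\sum_{j=0}^sF_j\big(t,x(t-h_j),u(t-h_j)\big),\qquad F_j(t,x,u)=A_j(t,x)+B_j(t,x)u,\tag{1}$$

with $x\in R^n$ and $u\in R^r$. The value $x(0)$ and bounded, piecewise continuous histories of $x$ and $u$ on $[-h_s,0)$ are given.

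Let $U\subset R^r$ be compact and convex, and let $\mathcal U$ be the set of measurable maps $[0,T]\to U$. This set is compact and metrizable in the weak* topology, and we write $\rightharpoonup$ for weak* convergence. The inner product of $L_2$ is denoted by $\langle\cdot,\cdot\rangle$. Put

$$J^0(u)=g^0(x(T))+\int_0^T\{f(t,x)+u^TM(t)u\}\,dt,\qquad J^m(u)=g^m(x(T)),\quad 1\le m\le l.$$

The problem is to minimize $J^0$ over the set $\mathcal F=\{u\in\mathcal U:J^m(u)\le0,\ 1\le m\le l\}$, which is supposed nonempty. The standing hypotheses are these.

**(A1)** $A_j$, $B_j$ and their $x$-derivatives are continuous, and $|A_j|+|B_j|\le C(1+|x|)$.

**(A2)** $M$ is continuous, symmetric and positive semidefinite.

**(A3)** Each $g^m$ is continuously differentiable, and $f$ and $\nabla_xf$ are continuous.

The problem of [11] is a special case. The letter $C$ denotes positive constants that do not depend on the iteration index.

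## 3. Preparatory results

Let $\Delta$ be the simplex of vectors $c=(c_0,\dots,c_l)\ge0$ with $\sum c_m=1$. For $u\in\mathcal U$ and $c\in\Delta$, let $\lambda$ solve

$$-\dot\lambda(t)=c_0\nabla_xf(t,x(t))+\sum_j\partial_xF_j(t+h_j,x(t),u(t))^T\lambda(t+h_j),\qquad \lambda(T)=\sum_mc_m\nabla g^m(x(T)).$$

Here and in the next formula, terms with $t+h_j>T$ are omitted. Put

$$p_c(u)(t)=\sum_jB_j(t+h_j,x(t))^T\lambda(t+h_j),\qquad G_c(u)=2c_0Mu+p_c(u).\tag{2}$$

Pairing $\lambda$ with the linearization of (1) shows that the derivative of $\sum c_mJ^m$ in a direction $w$ is $\langle G_c(u),w\rangle$. We write $G_c=\sum c_mG^m$.

**LEMMA 3.1.**

(i) *The functions $p_c(u)$ are uniformly bounded. On each of the open intervals into which the points $T-h_j$ divide $[0,T]$, they and $M$ have a common modulus of continuity $\omega$.*

(ii) *If $u^k\rightharpoonup u$ and $c^k\to c$, then $x(u^k)\to x(u)$ and $p_{c^k}(u^k)\to p_c(u)$ uniformly.*

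(iii) *There is a modulus $\omega_1$ such that, for $u,u+w\in\mathcal U$ and $0\le\tau\le1$,*

$$|J^m(u+\tau w)-J^m(u)-\tau\langle G^m(u),w\rangle|\le\tau\omega_1(\tau).$$

PROOF. By Gronwall's inequality, $x$ and $\lambda$ are bounded on $[0,T]$ uniformly in $u$ and $c$. Their equations then give a common Lipschitz constant, and (i) follows.

For (ii), extract uniformly convergent subsequences of the states and adjoints. Their integral equations are affine in the control, so we may pass to the limit. Uniqueness identifies the limits.

By (ii) and compactness, $p_c$ is uniformly continuous from the weak* topology of $\mathcal U$ to $L_\infty$. Hence each $G^m$ is uniformly continuous on $\mathcal U$ in the norm of $L_\infty$, and the mean value theorem gives (iii). ∎

The next lemma is needed only in Section 6. For a polytope $U$, let $U(y)$ be the face on which $a\mapsto y\cdot a$ is least. Given $p\in R^r$, consider

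$$\dot z\in p+U(z).\tag{3}$$

This is $\dot z\in-\partial\Phi(z)$ for the convex function $\Phi(y)=\max_{a\in U}\{-(p+a)\cdot y\}$. We use the following facts [1, Theorems 3.1 and 3.2]. Each initial value determines a unique solution, and the distance between two solutions is nonincreasing. The right derivative of a solution is the element of least norm in $p+U(z)$. Its norm is nonincreasing, and $\frac{d}{d\theta}\Phi(z)=-|\dot z|^2$ almost everywhere.

For a fixed polytope, the lemma is a case of a theorem of Sharifnassab, Tsitsiklis and Golestani [9]. We include a proof because we need uniformity under linear changes of variable.

**LEMMA 3.2.** *For each polytope $U$ there is a constant $C$, independent of $p$ and of the time interval, with the following property. Let $z$ be Lipschitz and satisfy $\dot z\in p+U(z+d)$ almost everywhere, where $|d(\theta)|\le\delta$. Let $z_0$ solve (3) with the same initial value. Then $|z-z_0|\le C\delta$.*

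*One constant serves for all polytopes $SU$ with $S$ in a compact set of invertible matrices.*

PROOF. Let $\nu$ be the number of faces of $U$. The speed of $z_0$ is nonincreasing and takes at most $\nu$ values. If it equals $\sigma$ on $[\theta_1,\theta_2]$, convexity gives

$$\sigma^2(\theta_2-\theta_1)=\Phi(z_0(\theta_1))-\Phi(z_0(\theta_2))\le\sigma|z_0(\theta_2)-z_0(\theta_1)|.$$

The motion is therefore straight there, and $z_0$ consists of at most $\nu$ segments.

We use induction on $\dim U$. The cases $\dim U=0$ and $\delta=0$ are trivial. Components orthogonal to $U$ do not affect $U(\cdot)$ and are the same for $z$ and $z_0$. We may thus assume that $U$ has interior points.

The open sets $\{y:U(y)\subset F\}$, with $F$ a proper face, cover the unit sphere. Choose $\kappa>0$ so that every closed ball of radius $2\kappa$ centred on the sphere lies in one of them. Let $C'$ be a constant valid for all proper faces, and put

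$$q=\nu(1+\pi/\kappa),\qquad C_1=qC'+1,\qquad R=C_1+(C_1+1)/\kappa.$$

Suppose first that $|z|\ge R\delta$ throughout. Consider the largest initial interval on which $|z-z_0|\le C_1\delta$. On it, $z_0\ne0$ and $|z+d-z_0|\le\kappa|z_0|$. A segment subtends an angle of at most $\pi$. Hence the interval splits into at most $q$ pieces, on each of which $z_0/|z_0|$ stays within $\kappa$ of a fixed unit vector.

On each piece, $U(z_0)$ and $U(z+d)$ lie in a single proper face $F$, so they equal $F(z_0)$ and $F(z+d)$. By induction and nonexpansiveness, $|z-z_0|$ grows by at most $C'\delta$ on that piece. The total is less than $C_1\delta$, so the initial interval is the whole interval.

In general, fix $\theta$, and suppose that $|z|\le R\delta$ at some time up to $\theta$. Let $\theta_1$ and $\theta_2$ be the first and last such times. Let $\xi$ be the element of least norm in $p+U$. Since $\xi\cdot(p+a)\ge|\xi|^2$ for $a\in U$, the ray $\theta\mapsto\theta\xi$ solves (3). The same inequality gives $\xi\cdot\dot z\ge|\xi|^2$, whence $(\theta_2-\theta_1)|\xi|\le2R\delta$.

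Apply the first case before $\theta_1$ and after $\theta_2$, and compare with the ray. We obtain

$$|z_0(\theta)-(\theta-\theta_1)\xi|\le(R+C_1)\delta,\qquad |z(\theta)-(\theta-\theta_2)\xi|\le(R+C_1)\delta.$$

Thus $C=4R+2C_1$ suffices.

This constant depends only on $\nu$ and on lower bounds for the numbers $\kappa$ of $U$ and its faces. Now $(SF)(y)=S\,F(S^Ty)$. For $y$ parallel to $SF$, the component of $S^Ty$ parallel to $F$ has norm between $|y|/\|S^{-1}\|$ and $\|S\||y|$. Hence $\kappa/(\|S\|\|S^{-1}\|)$ serves for $SF$, which proves the last assertion. ∎

## 4. Subproblem

For $u\in\mathcal F$ and $\varepsilon\ge0$, let $I_\varepsilon(u)=\{0\}\cup\{m\ge1:J^m(u)\ge-\varepsilon\}$. Let $\Delta_\varepsilon(u)$ consist of the $c\in\Delta$ supported on $I_\varepsilon(u)$. The value of the direction-finding subproblem is

$$\psi_\varepsilon(u)=\min_{v\in\mathcal U}\ \max_{m\in I_\varepsilon(u)}\langle G^m(u),v-u\rangle.$$

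Define

$$\Gamma(u,c)=\max_{v\in\mathcal U}\langle G_c(u),u-v\rangle=\int_0^T\max_{a\in U}\,G_c(u)(t)\cdot(u(t)-a)\,dt.\tag{4}$$

The integrand is nonnegative. By the minimax theorem,

$$\psi_\varepsilon(u)=-\min_{c\in\Delta_\varepsilon(u)}\Gamma(u,c).\tag{5}$$

Fix $L>0$ with $|\langle G^m(u'),v-u\rangle|\le L$ for all $m$ and all $u',u,v\in\mathcal U$.

**DEFINITION 4.1.** A *multiplier* of $u\in\mathcal F$ is a vector $c\in\Delta_0(u)$ with $\Gamma(u,c)=0$. The control is *stationary* if it has a multiplier. A stationary control is *normal* if all its multipliers have $c_0>0$.

By (5), stationarity means $\psi_0(u)=0$, which is the necessary condition of [11].

**LEMMA 4.1.** *Let $u^k\in\mathcal F$ and $c^k\in\Delta_{\delta_k}(u^k)$. Suppose that $u^k\rightharpoonup\bar u$, $c^k\to c$, $\delta_k\to0$ and $\Gamma(u^k,c^k)\to0$. Then $\bar u\in\mathcal F$, and $c$ is a multiplier of $\bar u$.*

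PROOF. Lemma 3.1(ii) gives $\bar u\in\mathcal F$ and $c\in\Delta_0(\bar u)$. By that lemma and (A2), the function $(u,c)\mapsto\langle G_c(u),u-v\rangle$ is weak* lower semicontinuous for each $v$. So is the supremum $\Gamma$. ∎

Call $w\in\mathcal U-u$ an *$\varepsilon$-direction* if

$$\bar\psi:=\max_{m\in I_\varepsilon(u)}\langle G^m(u),w\rangle\le\psi_\varepsilon(u)+\varepsilon/2,$$

and call it *exact* if $\bar\psi=\psi_\varepsilon(u)$. The tolerance $\varepsilon/2$ is that of [11, Remark 5.2]. It gives no control over $w$ on very small sets, so we introduce a stronger notion.

**DEFINITION 4.2.** An $\varepsilon$-direction $w$ is *pointwise* if $u+w$ is a finite convex combination of controls $v_c$ of the following kind. The vector $c\in\Delta_\varepsilon(u)$ satisfies $\Gamma(u,c)\le|\psi_\varepsilon(u)|+2\varepsilon$, and $v_c(t)$ minimizes $G_c(u)(t)\cdot a$ over $U$ for almost all $t$.

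**LEMMA 4.2.** *Every exact direction is pointwise. For $\varepsilon>0$, a pointwise direction can also be obtained from finitely many evaluations of (4) and one finite linear program.*

PROOF. If $w$ is exact and $c^*$ is any minimizer in (5), then $(u+w,c^*)$ is a saddle point. Hence $u+w$ is a control $v_{c^*}$.

For the second assertion, write $\Gamma(c)=\Gamma(u,c)$ and $\Gamma^*=\Gamma(c^*)$. Put $\eta=\min\{1,\varepsilon/(4L)\}$ and $\delta=\eta\varepsilon/(2L)$. Take a finite $\delta$-net of $\Delta_\varepsilon(u)$ in the $\ell_1$ norm. Let $\mathcal C$ consist of the net points at which $\Gamma$ exceeds its least value on the net by at most $\varepsilon$. Since $\Gamma$ is $L$-Lipschitz, $\Gamma\le\Gamma^*+2\varepsilon$ on $\mathcal C$.

The function $\hat\Gamma(c)=\max_{c''\in\mathcal C}\langle G_c(u),u-v_{c''}\rangle$ is convex and does not exceed $\Gamma$. Given $c\in\Delta_\varepsilon(u)$, put $c'=(1-\eta)c^*+\eta c$. A net point $c''$ within $\delta$ of $c'$ satisfies

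$$\Gamma(c'')\le\Gamma^*+2L\eta+L\delta\le\Gamma^*+\varepsilon,$$

so it belongs to $\mathcal C$. Therefore

$$\Gamma^*-L\delta\le\hat\Gamma(c')\le(1-\eta)\Gamma^*+\eta\hat\Gamma(c).$$

Thus $\hat\Gamma\ge\Gamma^*-\varepsilon/2$ on $\Delta_\varepsilon(u)$. By linear programming duality, some convex combination of the $v_{c''}$ yields an $\varepsilon$-direction. ∎

## 5. An algorithm

**ALGORITHM 5.1.**

DATA: $\alpha,\beta\in(0,1)$, $\varepsilon'>0$, and a nondecreasing function $\rho:(0,\infty)\to(0,1]$.

*Step 0.* Choose $u^0\in\mathcal F$ and put $k=0$.

*Step 1.* Put $\varepsilon=\varepsilon'$.

*Step 2.* Find an $\varepsilon$-direction $w$ at $u^k$, with value $\bar\psi$.

*Step 3.* If $\bar\psi>-\varepsilon/2$, replace $\varepsilon$ by $\beta\varepsilon$ and return to Step 2.

*Step 4.* Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ such that $\tau\le\rho(\varepsilon)$, $u^k+\tau w\in\mathcal F$, and

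$$J^m(u^k+\tau w)-J^m(u^k)\le\alpha\tau\bar\psi\tag{6}$$

for $m=0$. Optionally, require (6) for all $m\in I_\varepsilon(u^k)$.

*Step 5.* Put $u^{k+1}=u^k+\tau_kw$, increase $k$ by one, and return to Step 1.

With $\rho\equiv1$ and without the option, this includes Algorithm 6.1 of [11]. We denote the accepted quantities by $\varepsilon_k$, $w^k$ and $\bar\psi_k$, and put $v^k=u^k+w^k$ and $\psi_k=\psi_{\varepsilon_k}(u^k)$. Representatives are chosen so that Step 5 holds at every $t$.

**LEMMA 5.1.** *Step 4 is well defined. If Steps 2 and 3 repeat forever, the current control is stationary. If the sequence is infinite, then $\varepsilon_k\to0$, and*

$$\sum_k\tau_k|\psi_k|<\infty,\qquad |\psi_{\varepsilon_k/\beta}(u^k)|<\varepsilon_k/\beta\quad\text{for large }k.\tag{7}$$

PROOF. By Lemma 3.1(iii), a number $\tau$ passes all the tests in Step 4 if

$$\omega_1(\tau)\le(1-\alpha)\varepsilon/2,\qquad\tau\le\varepsilon/L,\qquad\tau\le\rho(\varepsilon).\tag{8}$$

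Rejection in Step 3 implies $|\psi_\varepsilon(u^k)|<\varepsilon$. Since $I_\varepsilon(u^k)=I_0(u^k)$ for small $\varepsilon$, endless rejection implies stationarity.

The cost is bounded, so (6) gives $\sum\tau_k|\bar\psi_k|<\infty$. Both $\varepsilon_k$ and $|\psi_k|$ are at most $2|\bar\psi_k|$. If $\varepsilon_k$ were bounded away from zero on a subsequence, (8) would bound $\tau_k$ away from zero there, contradicting summability. Hence $\varepsilon_k\to0$, and for large $k$ the value $\varepsilon_k/\beta$ was tried and rejected. ∎

**THEOREM 5.1.** *Assume (A1)–(A3). A finite sequence generated by Algorithm 5.1 ends at a stationary control. An infinite sequence has weak\* accumulation points, and all of them are stationary. If $u^{k_i}\rightharpoonup\bar u$ and $\bar u$ is normal, then*

$$M(t)u^{k_i}(t)\to M(t)\bar u(t)\quad\text{for almost all }t.$$

PROOF. The first two assertions follow from Lemma 5.1, compactness, (5) and Lemma 4.1.

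If $\sum\tau_k<\infty$, the whole sequence converges uniformly. Suppose therefore that $\sum\tau_k=\infty$. Let $c^k$ be a minimizer in (5) for $(u^k,\varepsilon_k)$, and let $\gamma_k(t)$ be the corresponding integrand in (4). Since $\int\gamma_k=|\psi_k|$, it follows from (7) that

$$\sum_k\tau_k(\gamma_k(t)+|\psi_k|)<\infty\tag{9}$$

for almost all $t$. By considering a countable dense set of multipliers, we also have, outside one null set,

$$G_c(\bar u)(t)\cdot(a-\bar u(t))\ge0\quad\text{for all }a\in U\text{ and all multipliers }c\text{ of }\bar u.\tag{10}$$

Fix $t$ satisfying (9) and (10). Let $a$ be any cluster point of $u^{k_i}(t)$, and pass to a subsequence converging to it. Let $r_i>0$ be the tail of (9) beginning at $k_i$. Take the shortest block of indices beginning at $k_i$ on which $\sum\tau_k\ge\sqrt{r_i}$. It contains an index $j_i$ such that

$$\gamma_{j_i}(t)+|\psi_{j_i}|\le\sqrt{r_i},\qquad\sup_{[0,T]}|u^{j_i}-u^{k_i}|\le\sqrt{r_i}\operatorname{diam}U.$$

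Thus $u^{j_i}\rightharpoonup\bar u$ and $u^{j_i}(t)\to a$. By Lemma 4.1, a subsequence of $c^{j_i}$ converges to a multiplier $c$ of $\bar u$. Since $\gamma_{j_i}(t)\to0$,

$$\big(2c_0M(t)a+p_c(\bar u)(t)\big)\cdot(\bar u(t)-a)\ge0.$$

Adding (10) gives $c_0(a-\bar u(t))^TM(t)(a-\bar u(t))\le0$. As $c_0>0$, we conclude that $M(t)a=M(t)\bar u(t)$. ∎

To obtain uniform convergence, we compare the iterates at two nearby times. The monotonicity argument is a discrete counterpart of a uniqueness proof for doubly nonlinear evolution equations [3].

**THEOREM 5.2.** *Assume (A1)–(A3). Let Algorithm 5.1 generate an infinite sequence with pointwise directions, and let all its weak\* accumulation points be normal. Suppose that*

$$\|u^{k+1}-u^k\|_\infty\to0,\tag{11}$$

*which holds whenever $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Then*

$$u^{k_i}\rightharpoonup\bar u\quad\text{implies}\quad\|M(u^{k_i}-\bar u)\|_\infty\to0.$$

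*In particular, if every $M(t)$ is positive definite, the sequence is relatively compact in $L_\infty$, and its weak\* and norm accumulation points coincide.*

PROOF. We may again assume that $\sum\tau_k=\infty$. By (7), there are positive numbers $\delta_k\to0$ with $\sum\tau_k|\psi_k|/\delta_k<\infty$. The set $\mathcal K=\{k:|\psi_k|>\delta_k\}$ then satisfies $\sum_{\mathcal K}\tau_k<\infty$.

For $k\notin\mathcal K$, each vector $c$ used in $w^k$ satisfies $\Gamma(u^k,c)\le\delta_k+2\varepsilon_k$. Lemma 4.1, compactness and normality show that its component $c_0$ is bounded away from zero for large $k$. Adding finitely many indices to $\mathcal K$, we may assume this for all $k\notin\mathcal K$.

Let $t,t'$ lie in the same interval of Lemma 3.1(i), outside a fixed null set. Put

$$d_k=u^k(t)-u^k(t'),\qquad z_k=v^k(t)-v^k(t'),\qquad V_k=d_k^TM(t)d_k.$$

The minimizing property of $v_c$ at $t$ and at $t'$ gives

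$$\big(G_c(u^k)(t)-G_c(u^k)(t')\big)\cdot\big(v_c(t)-v_c(t')\big)\le0.$$

Insert (2), divide by $c_0$, and take the convex combination defining $v^k$. We obtain

$$d_k^TM(t)z_k\le C\omega(|t-t'|),\qquad k\notin\mathcal K.$$

For $k\in\mathcal K$ the left side is at most $C$. Now $d_{k+1}=d_k+\tau_k(z_k-d_k)$ and $\tau_k|z_k-d_k|\le2\|u^{k+1}-u^k\|_\infty$. Expanding the square yields

$$V_{k+1}\le(1-\tau_k)V_k+C\tau_k\big\{\omega(|t-t'|)+\|u^{k+1}-u^k\|_\infty+1_{\mathcal K}(k)\big\}.$$

By induction, $V_k\le C\omega(|t-t'|)+\eta_k$, where $\eta_0=C$ and

$$\eta_{k+1}=(1-\tau_k)\eta_k+C\tau_k\big\{\|u^{k+1}-u^k\|_\infty+1_{\mathcal K}(k)\big\}.$$

These numbers do not depend on $t,t'$. They tend to zero by (11), since $\sum\tau_k=\infty$ and $\sum_{\mathcal K}\tau_k<\infty$.

Subdivide the intervals of Lemma 3.1(i) into finitely many cells of length at most $\delta$. Let $\mathcal A$ be the operator that averages over each cell, and put $y^k=Mu^k$. The estimate for $V_k$ gives

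$$\limsup_k\|y^k-\mathcal Ay^k\|_\infty\le C\big(\sqrt{\omega(\delta)}+\omega(\delta)\big).$$

The weak* limit $M\bar u$ obeys the same bound, and $\mathcal Ay^{k_i}\to\mathcal A(M\bar u)$ uniformly. Letting $\delta\to0$ completes the proof. ∎

The original line search often yields (11) by itself.

**COROLLARY 5.1.** *Let $U$ be a polytope and every $M(t)$ positive definite. Suppose that the directions are exact, each $v^k$ takes vertex values, and the whole sequence converges weak\* to a normal control $\bar u$. If $\bar u(t)$ is not a vertex on a set of positive measure, then $\tau_k\to0$ and $\|u^k-\bar u\|_\infty\to0$, even when $\rho\equiv1$.*

PROOF. Theorem 5.1 gives convergence in $L_2$, so $\tau_k\|w^k\|_2\to0$. The $L_2$ distance from $\bar u$ to the vertex-valued controls is positive, so $\liminf\|w^k\|_2>0$. Hence $\tau_k\to0$, and Theorem 5.2 applies. ∎

**REMARK 5.1.** For a polytope, exact directions with vertex-valued $v^k$ always exist, by Lyapunov's convexity theorem.

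**REMARK 5.2.** Suppose that (1) is linear, $f$ and the $g^m$ are convex in $x$, $M$ is positive definite, and some control satisfies all terminal constraints strictly. The gradient inequality then shows that every stationary control is normal and optimal. The optimal control is unique, so every infinite sequence converges weak* to it.

## 6. Rate of convergence

In this section the sequence is infinite and $u^k\rightharpoonup\bar u$. We put $e^k=u^k-\bar u$ and assume the following.

**(R1)** $U$ is a polytope and every $M(t)$ is positive definite. The $x$-derivatives of $A_j,B_j,f,g^m$ are locally Lipschitz in $x$, uniformly in $t$.

**(R2)** The control $\bar u$ has a multiplier $\bar c$ with $\bar c_m>0$ for all $m\in I_0(\bar u)$. With $\bar G=G_{\bar c}(\bar u)$, there is $\kappa>0$ such that

$$\langle G_{\bar c}(u)-\bar G,u-\bar u\rangle\ge\kappa\|u-\bar u\|_2^2$$

for all $u\in\mathcal U$ near $\bar u$ in $L_2$.

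**(R3)** For almost all $t$, $\bar u(t)$ lies in the relative interior of the face $F(t)=U(\bar G(t))$. On a set of positive measure, $F(t)$ is not a vertex. If $P(t)$ denotes the orthogonal projection onto the subspace parallel to $F(t)$, the functions $PG^m(\bar u)$, $m\in I_0(\bar u)\setminus\{0\}$, are linearly independent.

**(R4)** The function $\rho$ is constant, the directions are exact, and each $v^k$ takes vertex values. For large $k$, the accepted step satisfies (6) for all $m\in I_{\varepsilon_k}(u^k)$.

**(R5)** The nonnegative number $b_k=\langle\bar G,e^k\rangle$ is positive for infinitely many $k$.

**REMARK 6.1.** The inequality in (R2) is automatic in the setting of Remark 5.2. Condition (R3) requires no margin uniform in $t$, and so allows junctions.

The last part of (R4) holds for the original line search if every $J^m$, $m\ge1$, that is active at $\bar u$ is affine. In other cases it can be enforced by the option in Step 4.

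Condition (R5) says that the iterates do not enter the faces $F(t)$ permanently after finitely many steps. It holds, for instance, if $\bar G\not\equiv0$, $u^0$ takes interior values and $\rho<1$.

We use the notation

$$n_k=\|e^k\|_2,\qquad E_k=J^0(u^k)-J^0(\bar u),\qquad D_k=\sum_m\bar c_m\{J^m(u^k)-J^m(\bar u)\}-b_k.$$

An index $k$ is *regular* if $I_{\varepsilon_k}(u^k)=I_0(\bar u)$, and *exceptional* otherwise. Constants $C_\eta$ may depend on a parameter $\eta$, while constants $C$ do not.

**LEMMA 6.1.** *Under (R1)–(R5), $n_k\to0$, $\tau_k\to0$, $E_k$ decreases strictly to zero, and $\sum\tau_k=\infty$. There is $k_0$ such that, for $k\ge k_0$, we have $\tau_k\le1/2$ and*

$$n_k^2/C\le D_k\le Cn_k^2,\qquad |D_{k+1}-D_k|\le C\tau_k(n_k+\tau_k),\qquad b_{k+1}\ge(1-\tau_k)b_k>0,\tag{12}$$

$$b_k+D_k\le E_k\le C\varepsilon_k,\qquad E_k\le C/k,\tag{13}$$

$$n_k\le\eta\|e^k\|_\infty+C_\eta\varepsilon_k\quad\text{for every }\eta>0.\tag{14}$$

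*At exceptional indices $k\ge k_0$,*

$$\tau_k\le C(E_k-E_{k+1}).\tag{15}$$

*At regular indices $k\ge k_0$,*

$$D_{k+1}\le D_k+\tau_k(b_k-\alpha\varepsilon_k/2),\qquad\varepsilon_k+\tau_k\le Cn_k,\tag{16}$$

$$v^k(t)\in U\big(\bar G(t)+2\bar c_0M(t)e^k(t)+d^k(t)\big)\ \text{a.e., with }\|d^k\|_\infty\le Cn_k.\tag{17}$$

PROOF. *Basic estimates.* By (R1) and Gronwall's inequality,

$$\|p_c(u)-p_c(u')\|_\infty\le C\|u-u'\|_2.$$

Hence the $G^m$ and $\Gamma(\cdot,c)$ are Lipschitz in $L_2$, and we may take $\omega_1(\tau)=C\tau$.

Let $\sigma(t)\in(0,1]$ be the largest radius, at most one, of a relative ball about $\bar u(t)$ contained in $F(t)$. Then

$$\Gamma(\bar u,c)\ge\int_0^T\sigma\,|PG_c(\bar u)|\,dt.$$

The right side is a seminorm on the vectors supported on $I_0(\bar u)$. By (R3), its kernel is the line through $\bar c$, so it is a norm on the subspace $\sum c_m=0$. Therefore

$$|c-\bar c|\le C\,\Gamma(\bar u,c),\qquad c\in\Delta_0(\bar u).\tag{18}$$

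In particular, $\bar u$ is normal. Corollary 5.1 and its proof give $n_k\to0$, $\tau_k\to0$ and $\liminf\|w^k\|_2>0$. It follows that $E_k$ decreases strictly to zero.

The first two assertions of (12) follow by integrating $G_{\bar c}-\bar G$ along segments. The third follows from $\langle\bar G,v^k-\bar u\rangle\ge0$ and (R5). Since $b_k\to0$, it forces $\sum\tau_k=\infty$.

*The active sets.* For large $k$, $I_{\varepsilon_k/\beta}(u^k)\subset I_0(\bar u)$. By (18) and the positivity of the $\bar c_m$, we have $\Gamma(u^k,c)\ge1/C$ whenever $k$ is large and $c$ is supported on a proper subset of $I_0(\bar u)$. At exceptional indices this gives $|\psi_k|\ge1/C$, and (15) follows from (6).

Together with (7), it also shows that $I_{\varepsilon_k/\beta}(u^k)=I_0(\bar u)$ for all large $k$. Let $c^k$ minimize $\Gamma(u^k,\cdot)$ on $\Delta_0(\bar u)$. Then

$$\Gamma(u^k,c^k)\le\varepsilon_k/\beta,\qquad |J^m(u^k)|\le\varepsilon_k/\beta\quad(m\in I_0(\bar u),\ m\ge1).\tag{19}$$

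Also $\Gamma(u^k,c^k)\le\Gamma(u^k,\bar c)\le Cn_k$, so (18) gives $|c^k-\bar c|\le Cn_k$.

*Regular indices.* Here $v^k(t)$ minimizes $G_{c^k}(u^k)(t)\cdot a$, which proves (17). Moreover, $\varepsilon_k/2\le\Gamma(u^k,c^k)\le Cn_k$. Summing (6) with weights $\bar c_m$ and using the last part of (12) gives the first part of (16).

Since $b_k\le Cn_k$, it follows that $n_{k+1}^2\le C(n_k^2+\tau_kn_k)$. But $\tau_k\le C(n_k+n_{k+1})$, because $\|w^k\|_2$ is bounded below. Hence $\tau_k\le Cn_k$.

*Proof of (13).* The identity

$$\bar c_0E_k=b_k+D_k-\sum_{m\ge1}\bar c_mJ^m(u^k)$$

and (19) give

$$b_k+D_k\le E_k\le C(b_k+n_k^2+\varepsilon_k).\tag{20}$$

For $m\in I_0(\bar u)$, Taylor's formula now gives $|\langle G^m(u^k),e^k\rangle|\le C(E_k+\varepsilon_k)$. Put $y=G_{c^k}(u^k)-\bar G$. By (R2) and the bound on $c^k-\bar c$,

$$\kappa n_k^2\le\langle y,e^k\rangle+Cn_k(E_k+\varepsilon_k).\tag{21}$$

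On the other hand, $b_k+\langle y,e^k\rangle\le\Gamma(u^k,c^k)\le\varepsilon_k/\beta$. Thus $E_k\le C\varepsilon_k+Cn_kE_k$ by (20), and so $E_k\le C\varepsilon_k$ for large $k$.

By (8), $\tau_k\ge\varepsilon_k/C$. Hence $E_k-E_{k+1}\ge E_k^2/C$, which implies $E_k\le C/k$.

*Proof of (14).* For $\delta\in(0,1)$, let $\Omega_\delta$ be the set of $t$ such that $\sigma(t)\ge\delta$ and

$$\bar G(t)\cdot(a-\bar u(t))\ge\delta\,|(I-P(t))(a-\bar u(t))|\quad\text{for all }a\in U.$$

It suffices to check this inequality at the finitely many vertices. Hence the measure of the complement $\Omega_\delta^c$ tends to zero with $\delta$.

Let $\gamma$ be the integrand of $\Gamma(u^k,c^k)$. Using the ball of radius $\delta$ in $F(t)$, we find on $\Omega_\delta$ that $\gamma\ge(\bar G+y)\cdot e^k+\delta|Py|$. Consequently,

$$\delta\big(|Py|+|(I-P)e^k|\big)\le\gamma+|y||e^k|\quad\text{on }\Omega_\delta.$$

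The right side has integral at most $C\varepsilon_k$, because $\|y\|_2\le Cn_k$ and $n_k^2\le C\varepsilon_k$. Since $\|y\|_\infty\le C\|e^k\|_\infty$, we also have

$$y\cdot e^k\le C\|e^k\|_\infty\big(|Py|+|(I-P)e^k|\big).$$

Substitution in (21) yields

$$n_k^2\le C\operatorname{meas}(\Omega_\delta^c)\|e^k\|_\infty^2+C\delta^{-1}\varepsilon_k\|e^k\|_\infty.$$

Choose $\delta$ small and apply Young's inequality. ∎

Put $N_k=\max_{k_0\le j\le k}\|e^j\|_\infty/b_j$. Let $X_k$ be the sum of $\tau_j/b_j$ over the exceptional indices $j\in[k_0,k)$.

**LEMMA 6.2.** *Under (R1)–(R5), for $k\ge k_0$,*

$$N_k\le C\Big(1+\max_{k_0\le j\le k}n_j/b_j+X_k\Big).\tag{22}$$

PROOF. Fix $t$ outside a null set, and suppress it. Let $S=(2\bar c_0M(t))^{1/2}$. Multiply controls by $S$ and gradients by $S^{-1}$. By the uniformity in Lemma 3.2, we may then assume that $2\bar c_0M(t)=I$.

Put $\theta_j=\prod_{i=k_0}^{j-1}(1-\tau_i)^{-1}$. Let $z$ be the piecewise linear function with $z(\theta_j)=\theta_j(\bar G+e^j)$. Since $\theta_{j+1}-\theta_j=\theta_{j+1}\tau_j$, Step 5 gives

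$$\dot z=p+v^j\quad\text{on }(\theta_j,\theta_{j+1}),\qquad p=\bar G-\bar u.$$

Define $\hat z$ with the same initial value as follows. On intervals with regular index it has the same derivative as $z$, and on the others it solves (3). On $[1,\theta_k]$ we then have $|\hat z-z|\le C\sum'\theta_j\tau_j$, where the prime denotes summation over exceptional $j\in[k_0,k)$.

By (16) and (17), $\hat z$ satisfies the hypothesis of Lemma 3.2 on this interval, with

$$\delta=C\Big(\max_{k_0\le j\le k}\theta_jn_j+{\sum}'\theta_j\tau_j\Big).$$

The ray $\theta\mapsto\theta\bar G$ solves (3), because $\bar u\in U(\bar G)$. Lemma 3.2 and nonexpansiveness therefore give

$$\theta_k|e^k|=|z(\theta_k)-\theta_k\bar G|\le|e^{k_0}|+C\delta.$$

By (12), $\theta_jb_j$ is nondecreasing. Dividing by $\theta_kb_k$, we bound $\|e^k\|_\infty/b_k$ by the right side of (22). That side is nondecreasing in $k$, so it also bounds $N_k$. ∎

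**THEOREM 6.1.** *Assume (A1)–(A3). Let Algorithm 5.1 generate an infinite sequence with $u^k\rightharpoonup\bar u$, and let (R1)–(R5) hold. Then, for large $k$,*

$$\|u^k-\bar u\|_\infty\le C\,\frac{\log k}{k}.$$

*Moreover, $\sum_k\|u^k-\bar u\|_2=\infty$. If no terminal constraint is active at $\bar u$, then, for large $k$,*

$$\frac1{Ck}\le\|u^k-\bar u\|_p\le\frac Ck,\qquad1\le p\le\infty.$$

PROOF. We first bound $n_k$ in terms of $N_k$. Put $Z_k=\sqrt{D_k}+\Lambda E_k$. By (12), $\sqrt{D_{k+1}}\le\sqrt{D_k}+C\tau_k$. In view of (15), we can fix $\Lambda\ge1$ so that $Z_{k+1}\le Z_k-\tau_k$ at exceptional indices.

Fix $\eta>0$. Call a regular index $k$ *marked* if

$$\varepsilon_k\le4b_k/\alpha\qquad\text{or}\qquad n_k\le2\eta\|e^k\|_\infty.$$

At a marked index, (13), (14) and (16) give

$$Z_{k+1}\le Cn_k\le(C\eta N_k+C_\eta)b_k.\tag{23}$$

At an unmarked regular index, (14) gives $\sqrt{D_k}\le C_\eta\varepsilon_k$, while (16) gives $D_{k+1}\le D_k-\alpha\tau_k\varepsilon_k/4$. Thus, at every index that is not marked,

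$$Z_{k+1}\le Z_k-\tau_k/C_\eta.\tag{24}$$

Since $\sum\tau_k=\infty$, there are infinitely many marked indices. Let $j$ be the last one before a large index $k$. By (23) and (24),

$$Z_k\le Cn_j,\qquad\sum_{i=j}^{k-1}\tau_i\le\tau_j+C_\eta n_j\le\tfrac12.$$

Hence $b_j\le2b_k$ by (12). Enlarging $C_\eta$ to cover finitely many indices, we obtain

$$n_k+E_k\le(C\eta N_k+C_\eta)b_k,\qquad k\ge k_0.\tag{25}$$

Insert (25) in (22), with one fixed $\eta$ small enough to absorb the term containing $N_k$. Using (15), we get

$$N_k\le C(1+X_k),\qquad X_k\le C\sum_{j=k_0}^{k-1}\frac{E_j}{b_j}\log\frac{E_j}{E_{j+1}}.\tag{26}$$

*No active terminal constraint.* All large indices are regular, so $N_k$ is bounded. Therefore

$$\|e^k\|_\infty\le Cb_k\le CE_k\le C/k.$$

By (16), $\varepsilon_k+\tau_k\le CE_k$. Taylor's formula and (19) then give

$$E_k-E_{k+1}\le\tau_k\varepsilon_k/\beta+C\tau_k^2\le CE_k^2,$$

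so $E_k\ge1/(Ck)$. Finally,

$$E_k\le C\varepsilon_k\le Cn_k\le Cb_k\le C\|e^k\|_1.$$

This proves the last assertion.

*The general case.* Insert (25) in (26), with $\eta$ again free. The discrete Gronwall inequality gives $N_k\le C_\eta E_k^{-C\eta}$. Choosing $C\eta\le1/4$ and using $b_k\le E_k$, we find

$$n_k\le CE_k^{3/4},\qquad D_k\le CE_k^{3/2}.\tag{27}$$

We claim that $E_k\le Cb_k$. Let $\mathcal T$ be the set of regular indices with $\varepsilon_k\le4b_k/\alpha$. On $\mathcal T$ the claim follows from (13).

Consider a block of consecutive indices outside $\mathcal T$ on which $H/2<E_k\le H$. By (15), the sum of its exceptional steps is at most $CH$. By (12) and (27), those steps increase $D_k$ by at most $CH^{7/4}$ in total. Each regular step in the block decreases $D_k$ by at least $\tau_kH/C$, by (13) and (16). Since $D_k$ starts below $CH^{3/2}$ and stays nonnegative, the sum of all steps in the block is at most $C\sqrt H$.

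Summing over dyadic values of $H$, we see that any run of consecutive indices outside $\mathcal T$ beginning after $j$ has $\sum\tau_i\le C\sqrt{E_j}$. Thus $\mathcal T$ is infinite. If $j$ is its last element before a large $k$, then $b_j\le2b_k$ as before. Hence $E_k\le E_j\le Cb_j\le Cb_k$, as claimed.

The sum in (26) now telescopes, and gives

$$\|e^k\|_\infty\le N_kb_k\le CE_k\Big(1+\log\frac{E_{k_0}}{E_k}\Big)\le C\frac{\log k}{k}.$$

Finally, the exceptional steps are summable by (15), whereas $\sum\tau_k=\infty$. Hence (16) implies $\sum n_k=\infty$. ∎

We do not know whether the logarithm is necessary when terminal constraints are active.

## 7. Illustrative examples

In all three examples there are no terminal constraints, and the directions are exact.

**EXAMPLE 7.1.** Let $T=2$ and $U=[0,1]$, and write $\sigma=t-1$. Consider

$$\dot x_1=\sigma u,\qquad\dot x_2=\sigma^2u,\qquad x(0)=0,\qquad J^0(u)=x_1(2)^2+x_2(2)+\int_0^2u^2\,dt.$$

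This is a strictly convex problem of the type treated in [11]. Its only stationary control is $\bar u=0$. Take $\rho\equiv1$ and $\alpha\le1/4$.

Suppose that $u^k$ is the indicator of $\{0<\sigma<\ell\}$, where $0<\ell\le1/4$. Then

$$G^0(u^k)=\sigma(\sigma+\ell^2)+2u^k,$$

so $v^k$ is the indicator of $\{-\ell^2<\sigma<0\}$. Direct integration gives

$$J^0(u^k)=\ell+\frac{\ell^3}3+\frac{\ell^4}4,\qquad|\psi_k|=2\ell+\frac{\ell^3}3+\frac{\ell^4}2+\frac{\ell^6}6\le3\ell.$$

The value $J^0(v^k)$ is given by the first formula with $\ell^2$ in place of $\ell$. The full step thus lowers the cost by at least $\ell-\ell^2\ge3\ell/4$, and is accepted. The same calculation applies with the two sides of $\sigma=0$ interchanged.

Starting from such a control, the iterates are indicators of intervals of length $\ell^{2^k}$, on alternate sides of $t=1$. They converge almost everywhere, but

$$\|u^j-u^k\|_\infty=1\qquad(j\ne k).$$

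So the accumulation point postulated in [7] and [10] can fail to exist. Condition (11) cannot be omitted from Theorem 5.2, nor the non-vertex condition from Corollary 5.1.

**EXAMPLE 7.2.** Delete the term $\int u^2$ from the previous cost, and keep the initial control. Take $\rho<1/2$ with $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Write $y_k=x_1(u^k)(2)$.

If $0<y_k\le1/2$, then $v^k$ is the indicator of $\{-2y_k<\sigma<0\}$, and

$$y_{k+1}=y_k(1-\tau_k-2\tau_ky_k)\in(0,y_k).$$

By induction, the two one-sided limits of $u^k$ at $t=1$ always have sum one. Hence $\|u^k\|_\infty\ge1/2$, although zero is again the only stationary control. Positive definiteness is therefore needed in the last assertion of Theorem 5.2.

**EXAMPLE 7.3.** Take the system and cost of [11, Section 7]:

$$\dot x(t)=x(t-1)+u(t),\qquad x=1\ \text{on }[-1,0],\qquad J^0(u)=\tfrac32x(3)^2+\tfrac12\int_0^3u^2\,dt.$$

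Impose the tighter bound $U=[-3/2,3/2]$. We have $x(3)=37/6+\int_0^3Ku\,dt$, where $K(t)$ equals $\frac12(t-2)^2+\frac32$ on $[0,1]$, $3-t$ on $[1,2]$, and $1$ on $[2,3]$. The optimal control is $\bar u=-\min\{\mu K,3/2\}$, where

$$\frac\mu3+\int_0^3K\min\{\mu K,3/2\}\,dt=\frac{37}6.$$

The left side increases with $\mu$. It equals $4.7$ at $\mu=3/7$ and $8.25$ at $\mu=3/2$, so $3/7<\mu<3/2$. Thus $\bar u$ consists of one saturated arc followed by one free arc, and (R1)–(R3) hold.

Take $u^0=0$, $\rho\equiv\beta$ and vertex-valued $v^k$. Then $b_k>0$ for every $k$, so the sequence is infinite and (R4) and (R5) hold. By Remark 5.2 and Theorem 6.1, $\|u^k-\bar u\|_\infty$ has exact order $1/k$.
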